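# How Gaussian Can High-Dimensional $p$-Norms Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be a random vector of $\mathbb R^d$ whose components are independent copies of $X$, with $0<\operatorname{Var}|X|^p<\infty$. As $d\to\infty$, the norm $\|\mathbf X\|_p$ is asymptotically normal. Biau and Mason showed that the scaled *contrast*, the largest minus the smallest norm in a sample of fixed size $n$, converges to the range of $n$ standard normal variables. We determine the fastest rates, in Kolmogorov distance, that any fixed distribution of $X$ can achieve in these two limit theorems. Let $p\ne1$. The distance from $\|\mathbf X\|_p$ to the nearest normal law is then at least of order $d^{-3/2}$. For $n\ge3$, the error in the contrast limit is at least of order $d^{-1}$ if $p\neq3$ and $d^{-2}$ if $p=3$, and no other scaling brings it below order $d^{-3}$. These bounds hold for all large $d$, with no further moment or smoothness assumption. For each $p\neq 1$, one bounded distribution attains all of them. For $p=1$, every polynomial rate can be reached.

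## 1 Introduction

For $p>0$ and $\mathbf x\in\mathbb R^d$, we call $\|\mathbf x\|_p=(\sum_{j}|x_j|^p)^{1/p}$ the $p$-norm of $\mathbf x$, even when $p<1$. Let $\mathbf X=(X_1,\dots,X_d)$ have i.i.d. components, distributed as a variable $X$ that does not depend on $d$. Put $Y=|X|^p$, $\mu_p=\mathbb EY$ and $\sigma_p^2=\operatorname{Var}Y$. We assume throughout that
$$0<\sigma_p<\infty. \tag{1}$$
By the delta method,
$$T=\frac{p\,d^{1/2-1/p}}{\sigma_p\mu_p^{1/p-1}}\Big(\|\mathbf X\|_p-(d\mu_p)^{1/p}\Big)$$
converges in distribution to a standard normal variable $Z$ as $d\to\infty$.

In nearest neighbor search, the quantity that matters is the *contrast* $\max_i\|\mathbf X_i\|_p-\min_i\|\mathbf X_i\|_p$ of an i.i.d. sample $\mathbf X_1,\dots,\mathbf X_n$. Its small relative size in high dimension is one form of *distance concentration* (Beyer et al., 1999; Hinneburg et al., 2000; François et al., 2007). Biau and Mason (2015, Proposition 4) identified its limit law. If $T_i$ is the value of $T$ at $\mathbf X_i$ and the $Z_i$ are i.i.d. standard normal, then, for fixed $n$,
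$$V=\max_{i\le n}T_i-\min_{i\le n}T_i\ \xrightarrow{\ \mathcal D\ }\ M_n=\max_{i\le n}Z_i-\min_{i\le n}Z_i. \tag{2}$$
Condition (1) is implicit in their statement, which involves $\sigma_p$.

We ask how far (2) can be sharpened under the most favorable distribution of $X$. For an ordinary sum there is no barrier, since matching more normal moments yields any polynomial rate. One might expect the same of $p$-norms, as there are infinitely many moments to adjust. This turns out to be false for every $p\ne1$.

Write $\operatorname{dist}(U,U')=\sup_x|\mathbb P\{U\le x\}-\mathbb P\{U'\le x\}|$, and set
$$\rho_d=\inf_{a\in\mathbb R,\,c>0}\operatorname{dist}(\|\mathbf X\|_p,a+cZ),\qquad \Delta_d=\operatorname{dist}(V,M_n),\qquad \Delta_d^*=\inf_{c>0}\operatorname{dist}(V,cM_n).$$
For fixed $n\ge3$, we prove that the fastest possible rates are as follows.

| | $p\notin\{1,3\}$ | $p=3$ |
|---|---|---|
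| Norm, best centering and scaling ($\rho_d$) | $d^{-3/2}$ | $d^{-3/2}$ |
| Contrast, scaled as in (2) ($\Delta_d$) | $d^{-1}$ | $d^{-2}$ |
| Contrast, best scaling ($\Delta_d^*$) | $d^{-3}$ | $d^{-3}$ |

Each entry is a lower bound for every distribution satisfying (1) and all large $d$, with a constant depending on $p$, $n$ and the distribution. Each entry is also attained.

The closest earlier results are of three kinds.

First, there are upper bounds. Pinelis and Molzon (2016) give Berry–Esseen bounds of order $d^{-1/2}$ for smooth functions of a mean, and Bhattacharya and Ghosh (1978) give Edgeworth expansions under moment and smoothness conditions. Such bounds are usually shown to be sharp by constructing one unfavorable distribution (see, e.g., Zhilova, 2026), whereas we must handle all distributions.

Second, for linear sums, which is the case $p=1$, Ibragimov (1967) characterized rates of convergence by moment conditions, and Hall (1982) obtained lower bounds by isolating a leading term. Our treatment of heavy tails follows Hall's idea.

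Third, removing skewness by a power transformation goes back to Wilson and Hilferty (1931), whose cube root reappears here as $p=3$; see also Konishi (1981) and Efron (1982). In that literature the distribution is given and the transformation is chosen. Here the roles are reversed.

We know of no earlier lower bound valid for all distributions, either for $\|\mathbf X\|_p$ with $p\ne1$ or for the contrast. The regime $n\to\infty$ (Biau and Mason, 2015; Mikosch and Yslas, 2020) is not considered.

Section 2 treats a single norm and Section 3 the contrast. In both, the barrier comes from an incompatibility between a few cumulants. The main difficulty is to show that heavy tails or nearly lattice behavior cannot compensate for it, even along a subsequence of dimensions. That argument is deferred to Section 4.

## 2 Normal approximation of $p$-norms

### 2.1 Cumulants

We write $\Phi$ for the standard normal distribution function, $\bar F=1-F$ for tails, and $\kappa_j$ for cumulants. For a polynomial $P$, let $[P]=P(-\mathrm d/\mathrm du)\Phi$. This function has Fourier–Stieltjes transform $P(\mathrm it)e^{-t^2/2}$.

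Set
$$b=\frac1p-1,\qquad h=\frac{\sigma_p}{\mu_p\sqrt d},\qquad W=\frac{\|\mathbf X\|_p^p-d\mu_p}{\sigma_p\sqrt d}.$$
Then $T=\tau_h(W)$, where
$$\tau_h(w)=\frac ph\big((1+hw)^{1/p}-1\big)=w+\sum_{m\ge2}b_mh^{m-1}w^m,\qquad b_m=\frac{b(b-1)\cdots(b-m+2)}{m!}.$$
When they exist, the cumulants of $W$ of order $j\ge3$ are
$$\lambda_j=\gamma_jh^{j-2},\qquad\text{with}\quad\gamma_j=\kappa_j(Y)\,\mu_p^{j-2}/\sigma_p^{2j-2}.$$

Taking expectations term by term defines the *formal cumulants* of $\tau_h(W)$, which are power series in $h,\lambda_3,\lambda_4,\dots$. Give $h$ weight $1$ and $\lambda_j$ weight $j-2$. It is classical (James and Mayne, 1962; Hall, 1992, Theorem 2.1) that the $j$-th formal cumulant has the form
$$\sum_{m\ge0}k_{j,m}\,h^{j-2+2m},\qquad k_{1,0}=0,\quad k_{2,0}=1,$$
where $k_{j,m}$ is a polynomial in $b$ and the $\gamma$'s. We call $j-2+2m$ the *weight* of $k_{j,m}$.

Using $\mathbb EW^3=\lambda_3$, $\mathbb EW^4=3+\lambda_4$, $\mathbb EW^5=10\lambda_3+\lambda_5$ and $\mathbb EW^6=15+\cdots$, one finds
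$$\begin{aligned}
k_{3,0}&=\gamma_3+6b_2,\\
k_{2,1}&=2b_2\gamma_3+2b_2^2+6b_3,\\
k_{4,0}&=\gamma_4+24b_2\gamma_3+48b_2^2+24b_3,\\
k_{3,1}&=3b_2\gamma_4+(24b_2^2+27b_3)\gamma_3+8b_2^3+72b_2b_3+36b_4,\\
k_{2,2}&=(b_2^2+2b_3)\gamma_4+(18b_2b_3+20b_4)\gamma_3+15b_3^2+24b_2b_4+30b_5.
\end{aligned}$$
In particular, $k_{3,0}=k_{4,0}=0$ if and only if
$$\gamma_3=-3b,\qquad \gamma_4=20b^2+4b. \tag{3}$$
Under (3), no freedom is left in the other three coefficients:
$$k_{3,1}=b(7b^2+9b+3),\qquad k_{2,1}=-\tfrac12b(3b+2),\qquad k_{2,2}=\tfrac{13}{243}\ \text{ when }p=3. \tag{4}$$
We shall also use
$$k_{4,1}=2b\gamma_5+(\text{terms in }b,\gamma_3,\gamma_4),\qquad k_{6,0}=\gamma_6+(\text{terms in }b,\gamma_3,\gamma_4,\gamma_5). \tag{5}$$

Given an integer $r\ge4$, let $K_j$ be the $j$-th formal cumulant with all terms of weight above $r-2$ deleted. Put $\ell_j=K_j/K_2^{j/2}$ and
$$P_o(z)=\sum_{\substack{3\le j\le r\\ j\text{ odd}}}\frac{\ell_jz^j}{j!},\qquad P_e(z)=\sum_{\substack{4\le j\le r\\ j\text{ even}}}\frac{\ell_jz^j}{j!}.$$
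Let $\mathcal Q$ be the expansion of $\exp(P_o+P_e)$ up to weight $r-2$.

*Cramér's condition* is $\limsup_{|t|\to\infty}|\mathbb Ee^{\mathrm itY}|<1$. It holds whenever $X$ has a density. Under this condition and $\mathbb EY^r<\infty$, Theorem 2 of Bhattacharya and Ghosh (1978) gives, after an affine change of variable,
$$\sup_u\Big|\mathbb P\Big\{\frac{T-K_1}{\sqrt{K_2}}\le u\Big\}-[\mathcal Q](u)\Big|=\mathrm o(d^{1-r/2}). \tag{6}$$
We use (6) only for upper bounds. Our examples come from the following lemma.

**Lemma 1.** *Fix $p>0$. Any real values of $\gamma_3,\dots,\gamma_N$ are realized by some bounded $X$ with a density.*

*Proof.* We look for $Y=1+v\xi$, where $\xi$ has mean $0$, variance $1$ and $\kappa_j(\xi)=\gamma_jv^{j-2}$ for $3\le j\le N$. As $v\to0$, the required moments of $\xi$ tend to those of $Z$. There is a unique polynomial $q$ of degree at most $N$ such that
$$\Phi'(u)\mathbf 1\{|u|\le1/(2v)\}+q(u)\mathbf 1\{|u|\le1\}$$
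has the required moments of orders $0,\dots,N$, and $q\to0$ as $v\to0$. For small $v$ this function is therefore a density, and $1/2\le Y\le3/2$. Take $X=Y^{1/p}$. ∎

### 2.2 Rates of convergence

The next lemma is a converse to (6) that assumes nothing beyond (1). It is proved in Section 4.

**Lemma 2.** *Let $r\ge4$ be an integer. If $\liminf_d d^{r/2-1}\rho_d=0$, then $\mathbb EY^r<\infty$, and every $k_{j,m}$ with $j\ge3$ and weight at most $r-2$ vanishes.*

**Proposition 1.** *Fix $p>0$ with $p\ne1$.*

*(i) For every $X$ satisfying (1), $\ \liminf_d d^{3/2}\rho_d>0$.*

*(ii) There is a bounded $X$ with a density for which $\rho_d=\mathrm O(d^{-3/2})$.*

*Proof.* If (i) fails, Lemma 2 with $r=5$ gives $k_{3,0}=k_{4,0}=k_{3,1}=0$. By (4), $b(7b^2+9b+3)=0$. The quadratic factor has discriminant $-3$, so $b=0$, that is, $p=1$.

For (ii), choose $X$ satisfying (3) by Lemma 1, and take $r=5$ in (6). Then $\ell_3,\ell_4,\ell_5$ are all $\mathrm O(h^3)$. ∎

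## 3 Largest and smallest norms

The range of a sample is unchanged by the reflection $z\mapsto-z$. Odd cumulants therefore affect the contrast only through their products, and they need to vanish to only half the order. The following lemma, also proved in Section 4, shows that no other cancellation is possible.

**Lemma 3.** *Let $n\ge3$, and let $r\ge4$ be even.*

*(i) If $\liminf_d d^{r/2-1}\Delta^*_d=0$, then $\mathbb EY^r<\infty$ and $k_{j,m}=0$ in both of the following cases:*

- *$j\ge4$ is even and the weight is at most $r-2$;*
- *$j\ge3$ is odd and the weight is at most $(r-2)/2$.*

*(ii) If $\liminf_d d^{r/2-1}\Delta_d=0$, then in addition every $k_{2,m}$ with $m\ge1$ and weight at most $r-2$ vanishes.*

In the other direction, we use the classical cancellation of odd Edgeworth terms on symmetric sets.

**Lemma 4.** *Let $n\ge2$ and let $r\ge4$ be even. Assume Cramér's condition and $\mathbb EY^r<\infty$. If the coefficients listed in Lemma 3(i) vanish, with "at most" replaced by "less than", then $\Delta_d^*=\mathrm O(d^{1-r/2})$. If the same is true of those in Lemma 3(ii), then $\Delta_d=\mathrm O(d^{1-r/2})$.*

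*Proof.* We have $P_e=\mathrm O(h^{r-2})$ and $P_o=\mathrm O(h^{(r-2)/2})$ coefficientwise. By (6), the distribution function of $(T-K_1)/\sqrt{K_2}$ is $\Phi+[P_o]+\mathrm O(h^{r-2})$, uniformly.

The set $\{z\in\mathbb R^n:\max z_i-\min z_i\le x\}$ meets each line parallel to an axis in an interval. We may thus replace the $n$ marginals by $\Phi+[P_o]$, one at a time, at a total cost of $\mathrm O(h^{r-2})$. The set is symmetric and $[P_o]$ has an odd density, so the terms linear in $P_o$ vanish. Hence $\operatorname{dist}(V,\sqrt{K_2}M_n)=\mathrm O(h^{r-2})$. In the second case, moreover, $K_2=1+\mathrm O(h^{r-2})$. ∎

We can now state the main result.

**Proposition 2.** *Fix $n\ge3$ and $p>0$ with $p\ne1$. Put $\alpha=2$ if $p=3$, and $\alpha=1$ otherwise.*

*(i) For every $X$ satisfying (1),*
$$\liminf_{d\to\infty}d^{\alpha}\Delta_d>0\qquad\text{and}\qquad\liminf_{d\to\infty}d^3\Delta_d^*>0.$$

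*(ii) There is a bounded $X$ with a density for which, simultaneously,*
$$\Delta_d=\mathrm O(d^{-\alpha}),\qquad\Delta_d^*=\mathrm O(d^{-3}),\qquad\rho_d=\mathrm O(d^{-3/2}).$$

*Proof.* (i) Each of the three bounds follows from Lemma 3 and (4).

- If $\liminf d\Delta_d=0$, the case $r=4$ gives $k_{3,0}=k_{4,0}=k_{2,1}=0$. Hence $b(3b+2)=0$, which means $p\in\{1,3\}$.
- If $p=3$ and $\liminf d^2\Delta_d=0$, the case $r=6$ gives (3) and $k_{2,2}=0$. But $k_{2,2}=13/243$.
- If $\liminf d^3\Delta_d^*=0$, the case $r=8$ gives (3) and $k_{3,1}=0$. This forces $p=1$.

(ii) Choose $\gamma_3,\gamma_4$ as in (3). Since $b\ne0$, (5) allows us to choose $\gamma_5$ and then $\gamma_6$ so that $k_{4,1}=k_{6,0}=0$. Let $X$ be given by Lemma 1.

Lemma 4 yields $\Delta_d^*=\mathrm O(d^{-3})$ with $r=8$, and $\Delta_d=\mathrm O(d^{-1})$ with $r=4$. When $p=3$ we also have $k_{2,1}=0$, and $r=6$ yields $\Delta_d=\mathrm O(d^{-2})$. The bound on $\rho_d$ follows from (3), as in Proposition 1. ∎

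Lemmas 3 and 4 also give the exact rate in (2) for regular distributions.

**Corollary 1.** *Let $n\ge3$, and assume (1) and Cramér's condition.*

*(i) If $p\notin\{1,3\}$ and $\mathbb E|X|^{4p}<\infty$, then $\Delta_d\asymp d^{-1}$.*

*(ii) If $p=3$ and $\mathbb E|X|^{18}<\infty$, then $\Delta_d\asymp d^{-2}$ when $(\gamma_3,\gamma_4)=(2,56/9)$, and $\Delta_d\asymp d^{-1}$ otherwise.*

For the Euclidean norm, all these distributions thus share the same rate $1/d$. The Wilson–Hilferty case, where $|X|^3$ has a gamma distribution, narrowly misses the faster rate, since there $(\gamma_3,\gamma_4)=(2,6)$.

The Manhattan norm behaves differently. The statements about $\rho_d$ below are essentially classical (Ibragimov, 1967).

**Proposition 3.** *Let $p=1$ and $n\ge3$. For every $k\geq 1$, there is a bounded $X$ with a density such that $\rho_d+\Delta_d=\mathrm O(d^{-k})$. However, for every $X$ satisfying (1), there is a $k$ such that $\liminf_d d^k\min(\rho_d,\Delta_d^*)>0$.*

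*Proof.* Here $T=W$, so $k_{j,0}=\gamma_j$ for $j\ge3$ and $k_{j,m}=0$ for $m\ge1$. For the first claim, make sufficiently many $\gamma_j$ vanish by Lemma 1, and apply (6) and Lemma 4.

If the second claim failed, Lemmas 2 and 3 would show that all moments of $Y$ are finite and all the $\gamma_j$ vanish. Then $Y$ would be normal, which is impossible since $Y\ge0$. ∎

**Remark 1.** The restriction $n\ge3$ cannot be dropped from Proposition 2. For $n=2$ we have $V=|T_1-T_2|$, and the odd cumulants cancel exactly in the expansion of $T_1-T_2$. Choosing $\gamma_3,\gamma_4$ so that $k_{2,1}=k_{4,0}=0$, we get from (6) with $r=6$ that $\Delta_d=\mathrm O(d^{-2})$ is attainable for every $p$. We do not determine the optimal rates for $n=2$.

## 4 Proofs of Lemmas 2 and 3

Fix $r\ge4$. All statements are for large $d$, and $C$ denotes constants independent of $d$.

### 4.1 Truncation

Let $Y'$ be $Y$ conditioned on $\{Y\le\sqrt d\}$, with mean $\mu'$ and standard deviation $\sigma'$. Put $\xi=(Y'-\mu')/\sigma'$ and $y=\xi/\sqrt d$. Then $-C/\sqrt d\le y\le C$, and the variables $\xi^2$ are uniformly integrable as $d$ varies.

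Until Section 4.4, the quantities $h,W,\lambda_j,K_j,\ell_j,P_o,P_e,\mathcal Q$ are computed from $Y'$ instead of $Y$. Thus $W$ is a sum of $d$ independent copies of $y$. The vector $\mathbf X$ itself is not truncated, and we let $F$ be the distribution function of
$$U=\frac1{\sqrt{K_2}}\left\{\frac ph\left(\frac{\|\mathbf X\|_p}{(d\mu')^{1/p}}-1\right)-K_1\right\}.$$
Define
$$\theta=d\,\mathbb P\{Y>\sqrt d\},\qquad\delta=d\,\mathbb E|y|^r+\theta,\qquad\varepsilon=\delta^{1/(r-2)},\qquad\omega=\sum_{\substack{4\le j\le r\\ j\text{ even}}}|\ell_j|+\sum_{\substack{3\le j\le r\\ j\text{ odd}}}\ell_j^2.$$
By (1), $\delta\to0$. By Jensen's inequality, $\delta\ge d^{1-r/2}$, so $d^{-1/2}\le\varepsilon$. Since $d\,\mathbb Ey^2=1$, Hölder's inequality gives
$$d\,\mathbb E|y|^j\le\varepsilon^{j-2},\qquad2\le j\le r. \tag{7}$$
Consequently, a monomial of weight $m$ in $h,\lambda_3,\dots,\lambda_r$ is $\mathrm O(\varepsilon^m)$.

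**Lemma 5.** *If $\mathbb EY^r=\infty$, then $d\,\mathbb E|y|^j=\mathrm o(\varepsilon^{j-2})$ for $3\le j<r$, and $K_r=\delta-\theta+\mathrm o(\delta)$.*

*Proof.* Here $\mathbb E|\xi|^r\to\infty$, so $d^{-1/2}=\mathrm o(\varepsilon)$. For each $B>0$, Hölder's inequality gives
$$d\,\mathbb E|y|^j\le B^{j-2}d^{1-j/2}+\big(\mathbb E\,\xi^2\mathbf 1\{|\xi|>B\}\big)^{(r-j)/(r-2)}\varepsilon^{j-2}.$$
The first claim follows by uniform integrability.

By (7), $\lambda_j=d\,\mathbb Ey^j+\mathrm O(d^{-1}\varepsilon^{j-4})$. Hence $\lambda_j=\mathrm o(\varepsilon^{j-2})$ for $j<r$. Since $y\ge-C/\sqrt d$, we also have $\lambda_r=d\,\mathbb E|y|^r+\mathrm o(\delta)$. Finally, $K_r-\lambda_r$ is a combination of monomials of weight $r-2$ in $h,\lambda_3,\dots,\lambda_{r-1}$, and is therefore $\mathrm o(\delta)$. ∎

### 4.2 A decomposition of the distribution function

We split $F-\Phi$ into a polynomial part, a part $J$ due to large components, and a rapidly oscillating part $R$. Let
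$$\Theta(v,u)=\Phi(u-v)-\sum_{j=0}^r\frac{(-v)^j}{j!}\Phi^{(j)}(u).$$

**Lemma 6.** *Uniformly on $\mathbb R$,*
$$F=\Phi+[P_o+P_e+\tfrac12P_o^2]+J+R+\mathrm o(\delta+\omega),\qquad J=d\,\mathbb E\,\Theta(y,\cdot)+\theta(H-\Phi), \tag{8}$$
*where $H$ and $R$ have the following properties.*

*(a) $H$ is a distribution function. Every subsequence has a further one along which $H(u)\to\int\Phi(u-v)\nu(\mathrm dv)$ for all $u$, where $\nu$ is a probability measure on $[v_0,\infty]$ and $v_0>0$.*

*(b) $\|R\|_\infty+\|R\|_2\le Cd\,\mathbb E|y|^3$, and the total variation of $R$ is at most $C$.*

*(c) $\int Rf=\mathrm o(\delta)$, uniformly for $f$ in bounded subsets of the Schwartz space.*

*(d) If $\mathbb EY^4<\infty$, then $\int u^2R(u)^2\mathrm du\le C\|R\|_2^2+\mathrm o(\delta)$.*

*Proof.* Let $G$ be the distribution function of $W$, and $\psi$ the characteristic function of $\xi$. By uniform integrability, there is $s_0>0$ such that $|\psi(s)|\le e^{-s^2/4}$ for $|s|\le2s_0$.

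Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $G_0$ be the convolution of $G$ with the kernel whose Fourier transform is $\chi(t/(s_0\sqrt d))$. Put $R_0=G-G_0$ and $L=\log(1/\varepsilon)$.

*Low frequencies.* Let $e_r(x)=e^{\mathrm ix}-\sum_{j=0}^r(\mathrm ix)^j/j!$. Then $d\,\mathbb E|e_r(ty)|\le C\delta|t|^{r+1}$. For $|t|\le L$, expanding the logarithm gives
$$d\log\psi(t/\sqrt d)=-\frac{t^2}2+\sum_{j=3}^r\frac{\lambda_j(\mathrm it)^j}{j!}+d\,\mathbb Ee_r(ty)+\mathrm O(\varepsilon^{r-1}|t|L^C).$$
Indeed, by (7), the omitted products of moments of degree $m>r$ in $t$ contribute at most $C^m\varepsilon^{m-2}|t|^m$. The omitted products involving $\mathbb Ee_r(ty)$ contribute $\mathrm O(\delta d^{-1}|t|L^C)$.

Let $\mathcal P$ be the expansion of $\exp(\sum_{j=3}^r\lambda_jz^j/j!)$ up to weight $r-2$. We exponentiate and apply Fourier inversion. Frequencies $|t|>L$ contribute $\mathrm O(e^{-L^2/8})=\mathrm o(\delta)$, so that, uniformly,
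$$G_0=[\mathcal P]+d\,\mathbb E\,\Theta(y,\cdot)+\mathrm o(\delta). \tag{9}$$

*Change of variable.* Let $F_0$ be the distribution function of $U$ given that no $|X_j|^p$ exceeds $\sqrt d$. For $|u|\le2L$ we have $F_0=G\circ g_0$, where $g_0(u)=\tau_h^{-1}(K_1+\sqrt{K_2}\,u)$. Set
$$g(u)=u+\chi(u/L)\,(g_0(u)-u).$$
The function $g(u)-u$ and each of its derivatives are uniformly $\mathrm O(\varepsilon L^2)$. In particular, $g$ is a diffeomorphism of $\mathbb R$. Bennett's (1962) inequality gives $\mathbb P\{|W|>L/2\}\le2e^{-L\log L/C}=\mathrm o(\delta)$. Hence $F_0=G\circ g+\mathrm o(\delta)$ uniformly.

We put $R=R_0\circ g$ and compose (9) with $g$. The second term of (9) has derivative $\mathrm O(\delta)$, so it changes by $\mathrm o(\delta)$. For the first, Taylor expansion in $h,\lambda_3,\dots,\lambda_r$ gives
$$[\mathcal P]\circ g=[\mathcal Q]+\mathrm O(\varepsilon^{r-1}L^C).$$
This is the usual formal identity between Edgeworth series. At each positive weight up to $r-2$, both sides are a polynomial times $\Phi'$, and they have the same moments by the definition of the formal cumulants. Coefficientwise,
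$$\mathcal Q=1+P_o+P_e+\tfrac12P_o^2+\mathrm O(\omega^{3/2}+\varepsilon^{r-1}).$$

*Large components.* The event that some $|X_j|^p$ exceeds $\sqrt d$ has probability $\theta(1+\mathrm o(1))$. Let $H$ be the distribution function of $U$ given this event; if $\theta=0$, the term is absent. Since $F_0\to\Phi$ uniformly, $F=F_0+\theta(H-\Phi)+\mathrm o(\delta)$. This proves (8).

Given the event, there is exactly one exceedance with probability tending to one. In that case, $(\|\mathbf X\|_p^p-d\mu')/(\sigma'\sqrt d)$ is the sum of an asymptotically standard normal variable and an independent variable bounded below by some $v_0>0$. This proves (a).

*Proof of (b) and (c).* The nonuniform Berry–Esseen inequality (Petrov, 1975, Chapter V) states that
$$|G(u)-\Phi(u)|\le Cd\,\mathbb E|y|^3/(1+|u|^3).$$
The smoothing kernel has a fixed $L^1$ norm, and it changes $\Phi$ by an exponentially small amount in $L^2$ and $L^\infty$. This proves (b).

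The Fourier transform of $R_0$ vanishes for $|t|\le s_0\sqrt d$, and the functions $(f\circ g^{-1})(g^{-1})'$ stay bounded in the Schwartz space. So $\int Rf$ is smaller than any power of $1/d$, which proves (c).

*Proof of (d).* It suffices to treat $R_0$. Put $\zeta=|\psi|^2$ and $w(s)=(1-\chi(s/s_0))^2/s^2$. Call *negligible* any term smaller than every power of $1/d$. Note that $\zeta^d$ is negligible for $s_0\le|s|\le2s_0$. By Plancherel's identity, it is then enough to show that, up to a negligible term,
$$\int d\,|\psi'|^2\zeta^{d-1}w\le C\int\zeta^dw. \tag{10}$$

Let $\tilde\xi$ be an independent copy of $\xi$. Since $\mathbb E\xi=0$,
$$\operatorname{Im}(\psi'\bar\psi)=-\mathbb E\,\xi\big(1-\cos s(\xi-\tilde\xi)\big).$$
As $\mathbb E\xi^4\le C$, Hölder's inequality bounds this by $C(1-\zeta)^{3/4}$ in absolute value. Also $\operatorname{Re}(\psi'\bar\psi)=\zeta'/2$. Therefore
$$d\,|\psi'|^2\zeta^{d-1}\le\tfrac14d\,\zeta^{d-2}(\zeta')^2+Cd\,(1-\zeta)^{3/2}\zeta^{d-2}.$$
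The second term is at most $C\zeta^d$ when $\zeta>1-d^{-3/4}$, and is negligible otherwise. For the first, integration by parts gives
$$\int d\,\zeta^{d-2}(\zeta')^2w=-\frac d{d-1}\int\zeta^{d-1}(\zeta''w+\zeta'w').$$
Now $|\zeta'|,|\zeta''|\le2$, $|w'|\le Cw$ for $|s|\ge2s_0$, and $\zeta^{d-1}\le2\zeta^d+2^{1-d}$. This yields (10). ∎

### 4.3 Absence of cancellation

We now show that the parts of (8) cannot offset one another. Let $U_1,\dots,U_n$ be independent copies of $U$.

**Lemma 7.** *The following statements hold along any subsequence of dimensions.*

*(i) Let $n\ge3$, and assume that $r=4$ or $\mathbb EY^4<\infty$. If, for some $c=c_d>0$,*
$$\operatorname{dist}\big(\max_iU_i-\min_iU_i,\ cM_n\big)=\mathrm o(\delta),$$
*then $\theta+\omega+|c-1|=\mathrm o(\delta)$.*

*(ii) If $\rho_d=\mathrm o(\delta)$, then $\theta+\sum_{j=3}^r|\ell_j|=\mathrm o(\delta)$.*

*Proof of (i).* Since $F\to\Phi$, we have $c\to1$. Put
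$$\eta=\delta+\omega+|c-1|+\|R\|_2^2.$$
It suffices to prove the conclusion along a further subsequence of any given subsequence. We may therefore assume the following three kinds of convergence.

First,
$$P_o/\sqrt\eta\to Q_o,\qquad\big(P_e(z)-(c-1)z^2\big)/\eta\to Q_e(z).$$
Here $Q_o$ is odd and divisible by $z^3$, while $Q_e$ is even and divisible by $z^2$.

Second, by Lemma 6(a), $J/\eta$ converges pointwise and boundedly to
$$J_*(u)=\int v^{-r}\Theta(v,u)\,\nu_1(\mathrm dv)+\int\big(\Phi(u-v)-\Phi(u)\big)\nu_2(\mathrm dv). \tag{11}$$
The finite measure $\nu_1$ on $[0,C]$ is the weak limit of $d\,|v|^r\,\mathbb P\{y\in\mathrm dv\}/\eta$, and its integrand vanishes at $v=0$. The measure $\nu_2$ on $[v_0,\infty]$ has mass $\lim\theta/\eta$.

Third, $R(u)^2\mathrm du/\eta$ converges weakly to a measure $\nu_3$ on $\mathbb R$ of mass $\lim\|R\|_2^2/\eta$. If $\mathbb EY^4<\infty$, tightness follows from Lemma 6(d). Otherwise $r=4$, and Lemmas 5 and 6(b) give $\|R\|_2^2=\mathrm o(\delta)$.

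*The limiting equation.* For $x>0$, write $\nabla f(u)=f(u+x)-f(u)$ and $A=\nabla\Phi$. Since $(\nabla F(u))^n$ is the probability that all the $U_i$ lie in $(u,u+x]$,
$$\int(\nabla F)^n\,\mathrm du=\mathbb E\Big(x-\max_iU_i+\min_iU_i\Big)_+. \tag{12}$$
By hypothesis, replacing $F$ by $\Phi(\cdot/c)$ changes this by $\mathrm o(\eta)$. This estimate and those below are locally uniform in $x$. Note also that $\Phi(\cdot/c)=\Phi+(c-1)[z^2]+\mathrm o(\eta)$.

Write $F-\Phi=[P_o]+R+D$. By Lemma 6, $\|D\|_\infty=\mathrm O(\eta)$ and $D$ has total variation $\mathrm O(1)$. Hence $\int(\nabla D)^2=\mathrm O(\eta)$, and so $\int(\nabla F-A)^2=\mathrm O(\eta)$. We expand $(\nabla F)^n$ in powers of $\nabla F-A$.

- The terms of order three or more contribute $\mathrm o(\eta)$, since $\|F-\Phi\|_\infty\to0$.
- In the linear term, $[P_o]$ contributes zero by symmetry, and $R$ contributes $\mathrm o(\delta)$ by Lemma 6(c).
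- In the quadratic term, the weight $A^{n-2}$ is integrable because $n\ge3$. All products involving $D$ therefore contribute $\mathrm o(\eta)$. So does the product of $\nabla[P_o]$ and $\nabla R$, by Lemma 6(c).
- The product $R(u)R(u+x)$ contributes $\mathrm o(\delta)$ after integration against a smooth function of $x$ with compact support in $(0,\infty)$. To see this, integrate first in $x$, using Lemma 6(c) and the Gaussian decay in $u$ of $A$ and its derivatives.

Put $D_o=[Q_o]$ and $D_e=[Q_e+\frac12Q_o^2]$. Dividing by $\eta$ and passing to the limit, we obtain
$$n\int A^{n-1}\nabla(D_e+J_*)\,\mathrm du+\binom n2\int A^{n-2}(\nabla D_o)^2\,\mathrm du+\binom n2\int\big(A(u)^{n-2}+A(u-x)^{n-2}\big)\nu_3(\mathrm du)=0. \tag{13}$$
This holds first against test functions of $x$, and then for every $x>0$ by continuity. We now examine (13) at four different scales.

*Step 1: the oscillating part.* Let $x\to0$. The functions $D_e$, $J_*$ and $D_o$ have bounded derivatives, so the first two terms of (13) are $\mathrm O(x^n)$. The third, divided by $x^{n-2}$, tends to $n(n-1)\int(\Phi')^{n-2}\mathrm d\nu_3$. Hence $\nu_3=0$.

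*Step 2: the large components.* Let $\Gamma(v,x)$ be the probability that the range of $(Z_1+v,Z_2,\dots,Z_n)$ exceeds $x$, with $\Gamma(\infty,x)=1$. We differentiate (13) in $x$, using the multilinear form of (12).

The terms in $D_e$ and $D_o$ become integrals, over $\{\max z_i-\min z_i>x\}$, of a polynomial times the normal density. They are $\mathrm O(x^Ce^{-x^2/4})$ as $x\to\infty$. Thus
$$\int v^{-r}\Big(\Gamma(v,x)-\sum_{j=0}^r\frac{v^j}{j!}\partial_v^j\Gamma(0,x)\Big)\nu_1(\mathrm dv)+\int\big(\Gamma(v,x)-\Gamma(0,x)\big)\nu_2(\mathrm dv)=\mathrm O(x^Ce^{-x^2/4}). \tag{14}$$

Suppose that $\nu_1+\nu_2$ charges $[2v_1,\infty]$ for some $v_1>0$. For $0\le v\le v_1$ and $j\le r+1$, we have $\partial_v^j\Gamma(v,x)=\mathrm O(x^Ce^{-(x-v_1)^2/4})$. This bounds the contribution of $[0,v_1]$, by Taylor's formula, and also all the subtracted terms. What remains on the left of (14) is at least a positive multiple of $\mathbb P\{Z_1-Z_2>x-2v_1\}$, which is of larger order. This is a contradiction, so $\nu_2=0$ and $J_*=0$.

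*Step 3: the even cumulants.* Put $F_s=\Phi+sD_o+s^2D_e$. Equation (13) now says that the coefficient of $s^2$ in $\int(\nabla F_s)^n\mathrm du$ vanishes for all $x>0$. For $i,j\ge1$, let $I_{ij}(x)$ be the coefficient of $s^2$ in
$$\int F_s(u)^i\,\bar F_s(u+x)^j\,\mathrm du.$$
Gaussian tail bounds give
$$I_{ij}(x)=\mathrm O\Big(x^C\exp\Big\{-\frac{ij}{2(i+j)}x^2\Big\}\Big). \tag{15}$$

Expand $(1-F_s(u)-\bar F_s(u+x))^n$ by the multinomial formula. The terms with $i=0$ or $j=0$ together integrate to $x$ plus a quantity independent of $x$. As the $I_{ij}$ tend to zero at infinity, it follows that
$$\sum_{i,j\ge1,\ i+j\le n}\frac{(-1)^{i+j}\,n!}{i!\,j!\,(n-i-j)!}\,I_{ij}(x)=0. \tag{16}$$

The product of the Fourier–Stieltjes transforms of $F_s$ at $t$ and $-t$ is $e^{-t^2}(1+2s^2Q_e(\mathrm it)+\mathrm O(s^3))$. Therefore
$$I_{11}(x)=2Q_e(\mathrm d/\mathrm dx)\,\mathbb E(Z_1-Z_2-x)_+.$$
Since $z^2$ divides $Q_e$, this is a polynomial times $e^{-x^2/4}$, and it is nonzero unless $Q_e=0$. By (15), all other terms of (16) are $\mathrm O(x^Ce^{-x^2/3})$. Hence $Q_e=0$ and $I_{11}=0$.

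*Step 4: the odd cumulants.* By reflection, $I_{12}=I_{21}$. Since $n\ge3$, (15) and (16) now give
$$I_{21}(x)=\mathrm O(x^Ce^{-3x^2/8}). \tag{17}$$

Suppose that $Q_o\ne0$, with leading term $az^j$, where $j\ge3$ is odd. As $u\to-\infty$,
$$D_o(u)\sim au^j\Phi(u),\qquad D_e(u)\sim\tfrac12a^2u^{2j}\Phi(u).$$
As $u\to+\infty$, the same relations hold with $-D_o,-D_e,\bar\Phi$ in place of $D_o,D_e,\Phi$.

The measure $\Phi(u)^2\bar\Phi(u+x)\,\mathrm du$ has mass $e^{-x^2/3+\mathrm O(\log x)}$, and it concentrates around $u=-x/3$ with Gaussian tails. Laplace's method thus gives
$$I_{21}(x)\sim\frac{a^2}2\left(2\Big(-\frac x3\Big)^j+\Big(\frac{2x}3\Big)^j\right)^2\int\Phi(u)^2\bar\Phi(u+x)\,\mathrm du.$$
The expression in the large parentheses equals $(2^j-2)(x/3)^j\ne0$. Since $1/3<3/8$, this contradicts (17). Hence $Q_o=0$.

As $P_e$ has no term in $z^2$, the four steps show that $\|R\|_2^2+\theta+\omega+|c-1|=\mathrm o(\eta)$. Thus $\eta\sim\delta$, and (i) follows.

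*Proof of (ii).* Choose $a$ and $c$ with $\|F-\Phi((\cdot-a)/c)\|_\infty=\mathrm o(\delta)$. Then $a\to0$ and $c\to1$. This time, put
$$\eta=\delta+|a|+|c-1|+\sum_{j=3}^r|\ell_j|.$$
Passing to a subsequence, we may assume that $J/\eta\to J_*$ as in (11), and that
$$\big(P_o(z)+P_e(z)-az-(c-1)z^2\big)/\eta\to Q(z).$$
Integrating (8) against smooth compactly supported functions and using Lemma 6(c), we get $[Q]+J_*=0$.

This is (14) with $\Gamma(v,x)=\bar\Phi(x-v)$ and with $e^{-x^2/2}$ on the right. The argument of Step 2 gives $\nu_2=0$ and $J_*=0$, and therefore $Q=0$. Again $\eta\sim\delta$, and (ii) follows. ∎

### 4.4 End of the proofs

Take a subsequence along which the relevant distance ($\rho_d$, $\Delta_d^*$ or $\Delta_d$) is $\mathrm o(d^{1-r/2})$, and hence $\mathrm o(\delta)$. The range of the $U_i$ is a deterministic positive multiple of $V$, so Lemma 7 applies. For Lemma 3 with $r>4$, we first run the argument below with $r=4$. This gives $\mathbb EY^4<\infty$, as Lemma 7(i) requires.

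In all cases, Lemma 7 yields $\theta=\mathrm o(\delta)$ and $K_r=\mathrm o(\delta)$; recall that $r$ is even in Lemma 3. If $\mathbb EY^r=\infty$, Lemma 5 would give $K_r\sim\delta$, a contradiction. Therefore $\mathbb EY^r<\infty$, and $\delta\asymp d^{1-r/2}$.

It remains to undo the truncation. For $j\le r$,
$$\mathbb E(Y')^j-\mathbb EY^j=\mathrm o(d^{-(r-j)/2}).$$
Thus truncation changes $h$ and each $\lambda_j$ by $\mathrm o(d^{1-r/2})$. Writing $h_0=\sigma_p/(\mu_p\sqrt d)$, we obtain
$$K_j=\sum_{j-2+2m\le r-2}k_{j,m}\,h_0^{j-2+2m}+\mathrm o(h_0^{r-2}),$$
where the $k_{j,m}$ are those of $Y$ and do not depend on $d$.

For Lemma 2, we have $K_j=\mathrm o(h_0^{r-2})$ along the subsequence for $3\le j\le r$. So all the coefficients in these sums vanish.

For Lemma 3(i), the same holds for even $j\ge4$. For odd $j\ge3$, we have $K_j=\mathrm o(h_0^{(r-2)/2})$, so the coefficients of weight at most $(r-2)/2$ vanish.

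For Lemma 3(ii), the range of the $U_i$ equals $cV$ with $c=(1+\mathrm o(h_0^{r-2}))/\sqrt{K_2}$. Lemma 7(i) applies with this $c$ and gives $K_2=1+\mathrm o(h_0^{r-2})$. Hence $k_{2,m}=0$ for $2\le2m\le r-2$. ∎
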